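# Eigenvector entropy and level compressibility of the critical generalized GOE

Claude

*Autonomous unpublished manuscript*

## Abstract

In the generalized GOE of García-García and Verbaarschot, a real symmetric matrix $S$ is coupled to a random orthogonal matrix $M$ with strength $b=h^2N^2$. We expand the eigenvectors of $S$ in those of $M$. For every fixed $h>0$ we prove that their information dimension, averaged over the whole spectrum, is $D_1=1-h\tanh(1/2h)$. We also prove that the level compressibility, taken at fixed $M$ in windows of width $N^{-\alpha}$ with $0<\alpha<1$ and averaged over the spectrum, is $\chi=2h\tanh(1/2h)$. This is the susceptibility of the trapped Calogero-Sutherland gas. Thus $\chi=2(1-D_1)$, and in this basis the Bogomolny-Giraud relation $\chi+D_1=1$ fails at every coupling. As $h\to\infty$ the compressibility reaches its Poisson value while $D_1\to1/2$.

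## 1. Introduction

Critical random matrix ensembles reproduce two features of the Anderson transition. The number variance is linear, with a slope $0<\chi<1$, and the eigenvectors are multifractal, with dimensions $D_p$.

Two relations between these features have been proposed. The first, $\chi=(1-D_2)/2$ [1], is limited to weak multifractality. The second,

$$\chi+D_1=1, \tag{1}$$

was conjectured at all couplings by Bogomolny and Giraud [2]. Here $D_1\log N$ is the mean entropy of an eigenvector, and both terms are averaged over the same spectral window. Their evidence includes perturbation theory and numerics for power-law banded matrices [3]. Jiricek et al. [4] extended the numerical tests and conjectured (1) for a broad class of critical systems with a fixed preferred basis, irrespective of symmetry class. Recent rigorous work on banded matrices [5] concerns localization lengths rather than these exponents.

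Ensembles with a symmetry breaking term come with a preferred basis. The unitary one is solved by free fermions [6], and Kravtsov and Muttalib [7] argued that its eigenvectors are multifractal by comparing it with a banded matrix. García-García and Verbaarschot [8] introduced the orthogonal version and mapped its levels to the Calogero-Sutherland (C-S) gas at finite temperature. They obtained the slope of the number variance at small $h$ from the susceptibility of that gas, and recalled its connection with multifractality. They did not study the eigenvectors of the ensemble, which are Haar distributed once the symmetry breaking matrix is integrated out.

In this paper we keep that matrix and ask what dimension the eigenvectors have in its eigenbasis. We compute $D_1$ and $\chi$, both averaged over the spectrum and the latter at fixed $M$ on mesoscopic scales, and find $\chi=2(1-D_1)$.

The reason is that the eigenvalues of an orthogonal matrix come in conjugate pairs. In its eigenbasis $S$ consists of a *complex* banded matrix, a conjugate copy, and a weak coupling between the two. The copy doubles the long range level fluctuations without changing the dimension of the eigenvectors. A related effect of antiunitary symmetry is known for billiards [9].

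The results are stated in section 2. The eigenangles of $M$ are studied in section 3. In section 4 we show that $S$ can be cut into blocks. In section 5 we prove large deviation bounds for a unitary model, strong enough to be transferred to these blocks. The proofs are completed in section 6, and section 7 contains concluding remarks.

## 2. Definition of the model

Let $S$ be real symmetric and $M$ orthogonal, both $N\times N$, with joint law

$$P(S,M)\,dS\,dM\propto e^{-\frac12{\rm Tr}S^2-\frac b2{\rm Tr}[M,S][M,S]^T}dS\,dM,\qquad b=h^2N^2, \tag{2}$$

where $dM$ is the Haar measure. The marginal law of $S$ is the ensemble of [8].

Almost surely both spectra are simple. The matrix $M$ has $n$ pairs of eigenvalues $e^{\pm i\theta_j}$, $0<\theta_j<\pi$, with unit eigenvectors $e_j,\bar e_j$, and $r_0\le2$ real eigenvalues. For the unit eigenvectors $\psi_i$ of $S$ put

$$w_i(e)=|\langle e,\psi_i\rangle|^2,\qquad w_{ij}=w_i(e_j)=w_i(\bar e_j).$$

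Let $\mathcal N[E,E']$ count the eigenvalues of $S$ in $[E,E']$.

**Theorem 1.** *Fix $h>0$ and $0<\alpha<1$, and put $\epsilon=N^{-\alpha}$. As $N\to\infty$, in $L^1$,*

$$-\frac1{N\log N}\sum_i\sum_e w_i(e)\log w_i(e)\to D_1=1-h\tanh\frac1{2h}, \tag{3}$$

$$\frac1{N\epsilon}\int {\rm Var}\big(\mathcal N[E,E+\epsilon]\,\big|\,M\big)\,dE\to\chi=2h\tanh\frac1{2h}, \tag{4}$$

*where $e$ runs over all $N$ eigenvectors of $M$.*

The denominator in (4) equals $\int\mathcal N[E,E+\epsilon]\,dE$. Averaging over $M$ can only increase the variance, so (1) also fails if the unconditional variance is used.

The entropy can be resolved in the angle. Define

$$y(\theta)=\frac{\sinh^2(1/2h)}{\sin^2\theta},\qquad \rho=\frac h{2\pi}\log(1+y),\qquad d=1-\frac y{(1+y)\log(1+y)} .$$

**Theorem 2.** *For fixed $h>0$ and any fixed interval $J\subset(0,\pi)$, in $L^1$,*

$$\frac{\#\{\theta_j\in J\}}N\to\int_J\rho\,d\theta,\qquad -\frac1{N\log N}\sum_{\theta_j\in J}\sum_i w_{ij}\log w_{ij}\to\int_J\rho(\theta)d(\theta)\,d\theta .$$

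Each $e$ contributes at most $\log N$ to the sum in (3). Therefore (3) follows from Theorem 2 and the elementary integrals

$$\int_0^\pi\log(1+y)\,d\theta=\frac\pi h,\qquad\int_0^\pi\frac{y\,d\theta}{1+y}=\pi\tanh\frac1{2h}. \tag{5}$$

**Corollary.** *Let $I_p=N^{-1}\mathbb E\sum_{i,e}w_i(e)^p$. Then $I_p=N^{1-p+o(1)}$ for $0<p<1$. For $p>1$ we have $I_p\ge N^{-(p-1)d(\pi/2)-o(1)}$, and $d(\pi/2)<D_1$.*

Indeed, Jensen's inequality gives $I_p\ge N^{(1-p)d_J-o(1)}$, where $d_J$ is the $\rho$-average of $d$ over $J$. The function $d$ is smallest at $\pi/2$ and tends to $1$ as $\theta\to0$. For $p<1$ the bound $I_p\le N^{1-p}$ always holds. So the dimensions defined by these averaged moments jump on both sides of $p=1$.

The value of $\chi$ agrees with thermodynamics. Integrating the C-S occupation number of [8] over phase space at fugacity $z_1$ gives $N\omega\tau=2\,{\rm arcsinh}(z_1/2)$, where $\omega\tau\simeq1/hN$. Hence $z_1\partial_{z_1}\log N=2h\tanh(1/2h)$. This is an average over the trap, so it differs from the band center slope $h$ of [8]. We do not use this computation below.

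**Conventions.** We fix a small $\delta>0$ and take $N$ large. Constants $c,C$ may depend on $h$ and $\delta$. The symbol $\Lambda$ denotes a power of $\log N$ that may change from line to line. The norms $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ are the operator, trace and Hilbert-Schmidt norms. We write $\mathbb E_\theta$ for expectation at fixed angles.

## 3. The gas of eigenangles

Put $\sigma(\theta)=(1+4b\sin^2\frac\theta2)^{-1}$ and $g=1-\sigma$. Given $M$, the matrix $S$ is centered Gaussian. The Hermitian matrix $A_{jl}=\langle e_j,Se_l\rangle$ and the symmetric matrix $B_{jl}=\langle e_j,S\bar e_l\rangle$ have independent entries, up to these symmetries, with

$$\mathbb E_\theta|A_{jl}|^2=\tfrac12\sigma(\theta_j-\theta_l),\qquad \mathbb E_\theta|B_{jl}|^2\le\sigma(\theta_j+\theta_l).$$

The block of $S$ on the $\bar e_j$ is $\bar A$. A real eigenvector, at angle $\varepsilon\in\{0,\pi\}$, has a diagonal entry of variance $1$ and couples to $e_j$ with variance $\frac12\sigma(\theta_j-\varepsilon)$. We call the planes ${\rm span}(e_j,\bar e_j)$ and the real eigenlines *sites*.

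Define $q\in(0,1)$ by $(1-q)^2/q=1/b$, so that $-\log q=1/hN+O(N^{-3})$. For $|z|=1$ we have $1+b|1-z|^2=(b/q)|1-qz|^2$. Integration over $S$ thus leaves the density $\det(1-q\,{\rm Sym}^2M)^{-1}$.

From now on we condition on $\det M$, which fixes the real eigenvalues. By Weyl's integration formula the angles have the weight

$$\frac1{n!}\prod_j\frac{u(\theta_j)\,d\theta_j}{2\pi}\prod_{j<l}g(\theta_j-\theta_l)\,g(\theta_j+\theta_l),\qquad u(\theta)=\frac{\prod_\varepsilon g(\theta-\varepsilon)}{|1-qe^{2i\theta}|^2}. \tag{6}$$

This is Gaudin's repulsive gas [10] with image charges and a position dependent activity.

The invariants of a symmetric matrix under $O(N)$, and also under $SO(N)$, are generated by the traces of its powers. By Molien's formula, the determinant above therefore has Haar mean $\prod_{i\le N}(1-q^i)^{-1}$ on each component of $O(N)$. Keeping $q$ fixed, the total mass of (6) with $m\ge1$ angles is

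$$Z_m=c\,(1-q)^mq^{m(m-1+r_0)}\prod_{i=1}^{2m+r_0}(1-q^i)^{-1},$$

with $c$ independent of $m$. For $m=0$ this holds up to a factor 2. Put

$$\zeta=Z_{n-1}/Z_n=4hN\sinh^2(1/2h)\,(1+O(1/N)).$$

The ratios $\zeta Z_m/Z_{m-1}$ decrease for $m\ge2$. They equal $1$ at $m=n$ and are at most $q^{2n}\le1-c$ for $m\ge2n$. Hence

$$\sum_m\zeta^mZ_m\le CN\zeta^nZ_n . \tag{7}$$

Since $g\le1$ and $Z_{n-m}\le\zeta^mZ_n$ for $m<n$, the $m$-point correlation function is at most $\prod_j\zeta u(\theta_j)\prod_{j<l}g(\theta_j-\theta_l)$.

Call a configuration *regular* if each interval of length $1/N$ contains at most $\log^2N$ angles. We have $\zeta u\le CN^3$, and $g(\theta)\le g_0<1$ for $|\theta|\le2/N$. So a given interval of length $2/N$ contains $m$ angles with probability at most $(CN^2)^mg_0^{m(m-1)/2}$. The angles are therefore regular except with probability $e^{-c\log^4N}$.

### 3.1 Periodic blocks

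For an interval $I\subset(0,\pi)$ of length $\ell$, let $A_I$ be the block of $A$ with $\theta_j\in I$. Closing $I$ into a circle replaces $\sigma$ by

$$\sigma^\circ(\theta)=\big(1+b(\ell/\pi)^2\sin^2(\pi\theta/\ell)\big)^{-1}\ge\sigma(\theta).$$

Let $A_I^\circ$ be $A_I$ plus an independent Gaussian Hermitian matrix with variances $\frac12(\sigma^\circ-\sigma)$.

Let $x_a$ be the distance from the angle of the site $a$ to the nearest endpoint of $I$, and put $\Gamma_a=C/(1+Nx_a)$. For $a\in I$,

$$\begin{aligned}\sigma(\theta_a+\theta_{a'})&\le\Gamma_a\Gamma_{a'}&&\text{for all }a',\\ \sigma(\theta_a-\theta_{a'})&\le\Gamma_a\Gamma_{a'}&&\text{for }a'\notin I,\\ (\sigma^\circ-\sigma)(\theta_a-\theta_{a'})&\le\Gamma_a\Gamma_{a'}&&\text{for }a'\in I .\end{aligned} \tag{8}$$

In the first two lines the argument is at distance at least $x_a+x_{a'}$ from $2\pi\mathbb Z$. The third line follows in the same way when $|\theta_a-\theta_{a'}|>\ell/2$. Otherwise it follows from $\sigma^\circ-\sigma\le C(1+N\ell)^{-2}$. For regular angles, $\sum_a\Gamma_a\le\Lambda$.

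## 4. Cutting the matrix

In this section the angles are fixed, and $G=(H-E-i\eta)^{-1}$. Each of the matrices $H=S,A_I,A_I^\circ$ has the form $H'+\sum_av_aP_a$. Here $P_a$ projects on a site, which is a single $e_j$ for the last two matrices. The $v_a$ are Gaussian with variance $\frac12$ or $1$, independent of each other and of $H'$.

We use spectral averaging as in [11]. By the Schur complement formula, $P_aGP_a=(v_a-Z)^{-1}$ with $Z$ independent of $v_a$ and ${\rm Im}\,Z\ge\eta$. If $Z$ is $2\times2$ with eigenvalues $z_1,z_2$, the off-diagonal entry of its triangular form has modulus at most $2({\rm Im}z_1\,{\rm Im}z_2)^{1/2}$. Thus $\|P_aGP_a\|_1\le2\sum_i|v_a-z_i|^{-1}$. Averaging over $v_a$ alone gives

$$\mathbb E_a\,{\rm Im\,Tr}P_aG\le C,\qquad\mathbb E_a\|P_aGP_a\|_1\le C\log(2+1/\eta). \tag{9}$$

Both bounds persist if $H$ is replaced by $H-i\Gamma$ with a fixed $\Gamma\ge0$.

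**Lemma 1.** *If $H$ has size $k$ and $T=\eta\,{\rm Im\,Tr}\,G$, then for all $\eta>0$ and integers $p\ge1$,*
$$\int\mathbb E_\theta T^p\,dE\le C_pk\eta(1+k\eta)^{p-1}.$$

*Proof.* Changing $v_a$ changes $\eta G$ by a matrix of rank and norm at most 2. So $T\le\inf_{v_a}T+4$. Write one factor $T$ as $\eta\sum_a{\rm Im\,Tr}P_aG$ and apply (9). This gives $\mathbb E_\theta T^{p+1}\le C_p(k\eta\,\mathbb E_\theta T^p+\mathbb E_\theta T)$. Finally $\int T\,dE=\pi k\eta$. ∎

We consider two kinds of *cuts* $(H,H_0)$:

- $H=S$, and $H_0$ is obtained by deleting the entries of $B$ inside $I$ and all couplings between $I$ and the other sites;
- $H=A_I$ or $A_I^\circ$, and $H_0=A_{I'}\oplus A_{I\setminus I'}$ for a subinterval $I'\subseteq I$.

**Lemma 2.** *For regular angles, any cut, and $1/N\le\eta\le1$,*

$$\eta^2\int\mathbb E_\theta\big(\|G-G_0\|_2^2+|{\rm Tr}(G-G_0)|^2\big)\,dE\le\Lambda .$$

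*Proof.* Write $H-H_0=V=\sum_\beta\xi_\beta V_\beta$ with standard Gaussians $\xi_\beta$ independent of $H_0$. Each $V_\beta$ joins a pair of sites $a,a'$, possibly equal, and there are at most four for each pair. By (8), $\|V_\beta\|^2\le C\Gamma_a\Gamma_{a'}$, where for the second kind of cut we add the weights of $I$ and $I'$.

We insert an absorbing layer $\Gamma=\sum_a\Gamma_aP_a$. For $0\le s\le1$ put

$$\tilde G=(H_0+\sqrt sV-E-i\eta-i\Gamma)^{-1},\qquad\tau_a=\|P_a\tilde GP_a\|_1,\qquad\Xi=\sum_a\Gamma_a\tau_a .$$

Let $\Xi'$ be defined like $\Xi$, but from the resolvent without $i\Gamma$. The identity ${\rm Im}\,\tilde G=\tilde G^*(\eta+\Gamma)\tilde G=\tilde G(\eta+\Gamma)\tilde G^*$ gives

$$\|\tilde GP_a\|_2^2,\ \|P_a\tilde G\|_2^2\le\frac{\tau_a}\eta,\qquad\sum_{a'}\Gamma_{a'}\|P_{a'}\tilde GP_a\|_2^2\le\tau_a,\qquad\|\Gamma^{1/2}\tilde G\Gamma^{1/2}\|\le1 . \tag{10}$$

Now $\Xi$ is the trace norm of the block diagonal part of $\Gamma^{1/2}\tilde G\Gamma^{1/2}$. Changing one $v_a$ therefore changes it by at most 4. By (9), both $\mathbb E_\theta\Xi^{p+1}$ and $\mathbb E_\theta\Xi'\Xi^p$ are at most $\Lambda\,\mathbb E_\theta(\Xi+4)^p$.

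For large $E$ we use the matrix Gaussian bound $\mathbb P(\|X\|>x)\le2N\exp(-x^2/2\|\mathbb EX^2\|)$ [12], applied to $X=H_0+\sqrt sV$. Regularity gives $\|\mathbb E_\theta X^2\|\le\Lambda$. So for $|E|\ge\Lambda$ the resolvents are $O(1/|E|)$ outside an event of probability $2Ne^{-E^2/\Lambda}$, on which they are at most $N$. Altogether,

$$\mathbb E_\theta(\Xi^2+\Xi^4+\Xi\,\Xi')\le\Lambda/(1+E^2). \tag{11}$$

The norm in the lemma is a Hilbert norm bounded by $\sqrt2\,\|\cdot\|_1$. We pass from $G$ to $G_0$ in three steps.

*Inserting and removing the layer.* At $s=0$ and $s=1$, the resolvent identity and (10) bound the squared trace norm of the change by $\Xi\,\Xi'/\eta^2$.

*Fluctuations in $V$.* By (10), $\sum_\beta\|\tilde GV_\beta\tilde G\|_1^2\le C\Xi^2/\eta^2$. The Gaussian Poincaré inequality then bounds the variance of $\tilde G$ over $V$ by $C\,\mathbb E_V\Xi^2/\eta^2$.

*The mean over $V$.* Integration by parts gives $\partial_s\mathbb E_V\tilde G=\sum_\beta\mathbb E_V\tilde GV_\beta\tilde GV_\beta\tilde G$. The term belonging to the pair $a,a'$ has trace norm at most

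$$C\eta^{-1}\Gamma_a\Gamma_{a'}\big(\tau_a\tau_{a'}+\|P_a\tilde GP_{a'}\|_2^2+\|P_{a'}\tilde GP_a\|_2^2\big).$$

By (10) the sum is at most $C(\Xi^2+\Xi)/\eta$.

The lemma now follows from (11). ∎

For any of our matrices, let $w_{ij}$ be the weight of its $i$-th eigenvector on $e_j$. Put $w_i(I)=\sum_{j\in I}w_{ij}$ and

$$\mathcal H(H,I)=-\sum_i\sum_{j\in I}w_{ij}\log\frac{w_{ij}}{w_i(I)} .$$

**Lemma 3.** *Let the angles be regular, and let $I'$ contain $k$ of them. For $H=S$, and for $H=A_I^\circ$ with $I\supseteq I'$,*

$$\mathbb E_\theta\big|\mathcal H(H,I')-\mathcal H(A_{I'},I')\big|\le Ck\log\log N .$$

*Proof.* Take the cut that isolates $A_{I'}$, and let $P$ project on the $e_j$ with $j\in I'$. Put $\eta=\Lambda\log^2N/k$, with $\Lambda$ as in Lemma 2. If $\eta>1$, the claim follows from $0\le\mathcal H\le k\log k$.

Otherwise draw $(i,j)$ with probability $w_{ij}/k$. Let $Y$ be the $i$-th eigenvalue plus an independent Cauchy variable of width $\eta$. Writing ${\rm H}$ for Shannon entropy, we have $\mathcal H(H,I')=k\,{\rm H}(j|i)$. The density of $(j,Y)$ is the diagonal of

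$$\varrho(E)=P\,{\rm Im}G\,P/\pi k .$$

Put $\mathsf S(\varrho)=-{\rm Tr}\,\varrho\log(\varrho/{\rm Tr}\varrho)$. Then ${\rm H}(j|Y)=\int\mathsf S({\rm diag}\,\varrho)\,dE$.

Given $Y$, the label $j$ is the outcome of a measurement on the state $P\psi_i/\|P\psi_i\|$, and the average state is proportional to $\varrho(Y)$. Holevo's theorem [13] bounds the mutual information of $i$ and $j$ by the von Neumann entropy of the average state. Hence

$$0\le{\rm H}(j|Y)-{\rm H}(j|i)\le\int\mathsf S(\varrho)\,dE . \tag{12}$$

The same holds for $H_0$, with $\varrho_0$ in place of $\varrho$.

We have ${\rm Im}\,G=\eta G^*G$ and $\int\|GP\|_2^2\,dE=\pi k/\eta$. Cauchy-Schwarz and Lemma 2 therefore give

$$\mathbb E_\theta\int\|\varrho-\varrho_0\|_1\,dE\le C(\Lambda/k\eta)^{1/2}=C/\log N .$$

The Fannes-Audenaert inequality [13] says that the entropies of two states in dimension $k$ differ by at most $\log2$ plus $\log k$ times half their trace-norm distance. It implies

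$$|\mathsf S(\varrho)-\mathsf S(\varrho_0)|\le2\|\varrho-\varrho_0\|_1\log k+{\rm Tr}\,\varrho,$$

and likewise for the diagonals. So ${\rm H}(j|Y)$ and $\int\mathsf S(\varrho)\,dE$ both differ from their values for $H_0$ by $O(1)$ in mean.

The eigenvalues of $k\varrho_0$ are Cauchy densities centered at the levels of $A_{I'}$. With $\nu={\rm Tr}\varrho_0$ this gives

$$\int\mathsf S(\varrho_0)\,dE=\log(4\pi k\eta)+\int\nu\log\nu\,dE\le\log(4\pi k\eta)+\log\int\nu^2dE .$$

By Lemma 1, $\mathbb E_\theta\int\nu^2dE\le C$. So the right side of (12) has mean $O(\log\log N)$, for both $H$ and $H_0$. ∎

## 5. A unitary reference model

Let $L$ be a power of two with $L\asymp N^{\delta/100}$. Call an interval $I$ *good* if it is obtained from $(0,\pi)$ by repeated halving, has length $N^{-1+\delta}\le\ell\le N^{-\delta}$, and lies at distance at least $L^{-2}$ from $0$ and $\pi$. Let $y$ be the value of $y(\theta)$ at its midpoint, and put

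$$R=\frac{hN\ell}{2\pi},\qquad\bar k=R\log(1+y),\qquad\Delta=\frac{Ry}{1+y}.$$

Then $c\le y\le CL^4$, $R\ge cL^{100}$ and $\ell\le CL^{-100}$.

### 5.1 Free fermions

The reference model is the grand canonical ensemble of [6]. It consists of a Hermitian matrix $A$ and a unitary matrix $U$ of random size $k$, with weight

$$c_k\exp(-{\rm Tr}A^2-R^2\|[U,A]\|_2^2).$$

We map the eigenangles $\phi_j\in(0,2\pi)$ of $U$ linearly onto $I$. Given these angles, $A$ has the law of $A_I^\circ$ in the eigenbasis of $U$.

Let $(1-q_\circ)^2/q_\circ=R^{-2}$ and $g^\circ=1-\sigma^\circ$. We choose $c_k$ so that the angles have the weight

$$\frac1{k!}\prod_j\frac{y\,d\phi_j}{2\pi(1-q_\circ)}\prod_{j<l}g^\circ(\theta_j-\theta_l)=\frac{y^k}{k!}\det\Big[\frac1{1-q_\circ e^{i(\phi_j-\phi_l)}}\Big]\prod_j\frac{d\phi_j}{2\pi}. \tag{13}$$

The equality is Cauchy's determinant identity. The angles are thus determinantal. Their kernel has eigenfunctions $e^{il\phi}$ and eigenvalues $f_l=yq_\circ^l/(1+yq_\circ^l)$, $l\ge0$. Comparison with integrals gives

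$$\sum f_l=\bar k+O(1),\qquad\sum f_l(1-f_l)=\Delta+O(1),\qquad0\le f_l-f_{l+1}\le C/R .$$

It follows that

$$\mathbb E|{\rm Tr}U^m|^2=\sum_lf_l(1-f_{l+m})=\Delta+O(m)\qquad(m\ge1). \tag{14}$$

The levels of $A$ are also determinantal [6], [14, Theorem 1.7]. Their kernel $\mathcal K$ has the same eigenvalues $f_l$, and its eigenfunctions are Hermite functions on the scale $R^{-1/2}$. In that basis the position operator $x$ is tridiagonal, with $|x_{l,l+1}|^2\le C(l+1)/R$. So

$$\|[x,\mathcal K]\|_2^2\le CR^{-1}\sum(l+1)(f_l-f_{l+1})^2\le\Lambda/R,$$

and

$${\rm Var}\,{\rm Tr}\,e^{itA}={\rm Tr}\,\mathcal K(1-\mathcal K)+\tfrac12\|[e^{itx},\mathcal K]\|_2^2=\Delta+O(1+\Lambda t^2/R). \tag{15}$$

### 5.2 Entropy and random phases

We now work in the eigenbasis of $A$. The model is invariant under $U\to DU$ with $D={\rm diag}(e^{i\alpha_1},\dots,e^{i\alpha_k})$. Let $\langle\cdot\rangle$ denote the average over independent uniform phases, and put $K_m=\langle|{\rm Tr}(DU)^m|^2\rangle$.

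With $r=1-1/L$ and $\lambda=re^{-i\phi}$, define

$$p_i(\phi)=2\,{\rm Re}\,[(1-\lambda U)^{-1}]_{ii}-1,\qquad F(U)=\sum_i\int p_i\log p_i\,\frac{d\phi}{2\pi}.$$

Here $p_i$ is the measure $\sum_jw_{ij}\delta_{\phi_j}$ smoothed by the Poisson kernel. The next identity is a form of Aleksandrov-Clark averaging [15].

**Lemma 4.** *For every unitary $U$, $\ \langle F(DU)\rangle=\sum_{m\ge1}r^{2m}K_m/m$.*

*Proof.* The determinant $\det(1-\lambda DU)$ is affine in $z=e^{i\alpha_i}$ and has no zero for $|z|\le1$. So it equals its $(i,i)$ minor times $1-z\beta$, where the minor and $\beta$ do not depend on $z$, and $|\beta|<1$. By Cramer's rule,

$$\gamma_i:=[(1-\lambda DU)^{-1}]_{ii}=\frac1{1-z\beta},\qquad p_i=\frac{1-|\beta|^2}{|1-z\beta|^2}.$$

Average over $z$. Both $p_i\log p_i$ and $-(\gamma_i-1)\overline{\log\det(1-\lambda DU)}$ have mean $-\log(1-|\beta|^2)$. Now sum over $i$, use

$$\sum_i(\gamma_i-1)=\sum_{m\ge1}\lambda^m{\rm Tr}(DU)^m,\qquad-\log\det(1-\lambda DU)=\sum_{m\ge1}\frac{\lambda^m}m{\rm Tr}(DU)^m,$$

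and integrate over $\phi$. ∎

### 5.3 Absence of zeros

To control both tails of $K_m$ we need phase averages at imaginary coupling. The proof below runs Dobrushin's contraction argument with complex weights. Complex Markov chains were used for this purpose in [16], where a related zero-free region is also cited.

We consider functions of $\alpha_1,\dots,\alpha_k$ that are $2\pi$-periodic in each variable and holomorphic near the strips $|{\rm Im}\,\alpha_i|\le1/m$. Let $[W]$ be the largest change of $W$ when one variable moves within its strip.

**Lemma 5.** *There is an absolute $c>0$ with the following property. If $W$ is a sum of functions that each depend on at most $m$ variables, and $[W]\le c/m^2$, then $\langle e^W\rangle\ne0$.*

*Proof.* We begin with a Bohr type inequality in one variable. Suppose $|\Phi|\le1$ on the strip. Let $u$ be a complex function on the real circle with $\langle u\rangle=1$ and $|u-1|\le1/2m$. We claim that $|\langle u\Phi\rangle|\le1$.

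We may assume that the mean $\Phi_0$ is nonnegative. On both boundary lines, $1-{\rm Re}\,\Phi$ is nonnegative with mean $1-\Phi_0$, which therefore bounds its Fourier coefficients. Solving for the coefficients of $\Phi$ gives $|\Phi_l|\le(1-\Phi_0)/\sinh(|l|/m)$ for $l\neq0$. Hence $\langle|\Phi-\Phi_0|^2\rangle^{1/2}\le2m(1-\Phi_0)$. The claim follows from $\langle u\Phi\rangle=\Phi_0+\langle(u-1)(\Phi-\Phi_0)\rangle$.

Let $\langle\cdot\rangle_i$ average over real $\alpha_i$, and put

$$u_i=e^W/\langle e^W\rangle_i,\qquad\mathcal T_i\Phi=\langle u_i\Phi\rangle_i,\qquad\mathcal T=\frac1k\sum_i\mathcal T_i .$$

Since $|u_i-1|\le C[W]$, the claim shows that $\mathcal T_i$ does not increase the supremum norm. Also $\langle e^W\mathcal T\Phi\rangle=\langle e^W\Phi\rangle$.

Let $\alpha,\alpha'$ differ only in the variable $j$. Let $\Psi$ be the corresponding difference of $W$, regarded as a function of the other variables, and choose real numbers $\beta_i$. Consider the multilinear interpolation of $\Psi$ between the values $\alpha_i$ and $\beta_i$. It has degree at most $m$ and is bounded by $[W]$ on the unit cube.

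As in [17], apply Markov's inequality on the segment from the origin to a vertex. It bounds every subsum of the increments $\Psi(\alpha^{i\to\beta_i})-\Psi(\alpha)$ by $2m^2[W]$. Their absolute values therefore sum to at most $8m^2[W]$.

The supremum over real $\alpha_i$ of $|u_i(\alpha)-u_i(\alpha')|$ is at most $C$ times the largest $i$-th increment. For small $c$ we conclude that

$$\sum_{i\ne j}\sup_{\alpha_i\in\mathbb R}|u_i(\alpha)-u_i(\alpha')|\le\tfrac12 .$$

For $i\ne j$, with primes denoting evaluation at $\alpha'$,

$$\mathcal T_i\Phi(\alpha)-\mathcal T_i\Phi(\alpha')=\langle u_i(\Phi-\Phi')\rangle_i+\langle(u_i-u_i')\Phi'\rangle_i .$$

The first term is at most $[\Phi]$ by the claim. The second is at most $\sup|u_i-u_i'|\,[\Phi]$, because $u_i-u_i'$ has mean zero. For $i=j$ the difference vanishes. Thus $[\mathcal T\Phi]\le(1-\frac1{2k})[\Phi]$.

It follows that the oscillation of $\mathcal T^te^{-W}$ tends to zero as $t\to\infty$. But $\langle e^W\mathcal T^te^{-W}\rangle=1$ for every $t$. This is impossible if $\langle e^W\rangle=0$. ∎

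Take $W_m={\rm Tr}(DU)^m+{\rm Tr}(U^*D^{-1})^m$. Telescoping gives $[W_m]\le Cm$. So $\log\langle e^{sW_m}\rangle$ is holomorphic for $|s|\le c/m^3$.

This function has real Taylor coefficients, and its real part is at most $2k|s|$. It is even, because a common phase shift by $\pi/m$ reverses the sign of $W_m$. The Borel-Carathéodory inequality gives

$$\log\langle e^{sW_m}\rangle=s^2K_m+O(km^9|s|^4),\qquad|s|\le c/2m^3. \tag{16}$$

In particular, the phase average is **positive for imaginary $s$** in this disc, as well as for real $s$.

### 5.4 Large deviations

Divide $I$ into $L$ equal parts $I'$ and put

$$\mathcal C=-\sum_i\sum_{I'}w_i(I')\log w_i(I').$$

For a Hermitian matrix $H$ let $X_E(H)=\eta^2{\rm Tr}\,G^2$. By Plancherel's theorem,

$$Q=\frac2{\pi\eta}\int|X_E|^2dE=4\eta^3\int_0^\infty t^2e^{-2\eta t}|{\rm Tr}\,e^{itH}|^2dt .$$

Define $\mathcal V(H)$ by replacing the squared moduli with variances at fixed angles. Define $\tilde Q$ by replacing $|X_E|^2$ with $\min(|X_E|^2,L^4)$. Adding one level changes $\tilde Q$ by at most $4L^2$.

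For $H=A_I^\circ$ of size $k$,

$$0\le\mathbb E_\theta(Q-\tilde Q)\le CL^{-4}k(1+k\eta)^3,\qquad0\le\mathbb E_\theta Q-\mathcal V\le C\eta^3k^{7/2}. \tag{17}$$

The first bound follows from $|X_E|\le T$ and Lemma 1. For the second, ${\rm Tr}H/k$ is Gaussian with variance $1/2k$ and independent of the traceless part. So $|\mathbb E_\theta{\rm Tr}\,e^{itH}|\le ke^{-t^2/4k}$.

**Proposition 6.** *Let $I$ be good and fix $\eta\asymp L/R$. In the reference model, except with probability $\exp(-R/L^{22})$,*

$$|k-\bar k|\le R/L,\qquad|\mathcal C-(\bar k-\Delta)\log L|\le C\bar k,\qquad|\tilde Q-\Delta|\le R/\sqrt L . \tag{18}$$

*Proof.* The size $k$ is a sum of independent Bernoulli variables with means $f_l$. This gives the first bound.

For the second, let $m\le L^2$. By phase invariance, $\mathbb E\langle e^{sW_m}\rangle$ is the Fredholm determinant of the angle process for the multiplier $e^{2s\cos m\phi}-1$. For $|s|\le1/5$ this multiplier is smaller than $1/2$, so the logarithm of the determinant is holomorphic and $O(\bar k)$. It is also even in $s$. By (14),

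$$\log\mathbb E\langle e^{sW_m}\rangle=s^2(\Delta+O(m))+O(\bar k|s|^4).$$

Take $s^2=\pm L^{-20}$. The phase average is positive for both signs, so Markov's inequality applies. With (16) it gives

$$\mathbb P\big(\pm(K_m-\Delta)>R/L,\ k\le2\bar k\big)\le\exp(-R/2L^{21}).$$

In Lemma 4 the terms with $m>L^2$ are negligible, since $K_m\le k^2$. Outside the events above we therefore have $\langle F\rangle=\Delta\log L+O(R)$.

Changing one phase changes $(1-\lambda U)^{-1}$ by a rank one matrix of norm at most $2L$. Since $1/2L\le p_i\le2L$, this changes $F$ by at most $CL\log L$. For $k\le2\bar k$, the bounded differences inequality gives $|F-\langle F\rangle|\le R$ except with probability $2e^{-cR/L^3}$.

It remains to show that $\mathcal C=k\log L-F+O(k)$. Smoothing by the Poisson kernel moves a point by $l$ of the $L$ arcs with probability at most $C/(1+l^2)$. It therefore changes the entropy of the arc label by $O(1)$. Moreover $p_i$ varies by a bounded factor on each arc. So after smoothing, that entropy is $\log L-\int p_i\log p_i\,d\phi/2\pi+O(1)$. Summing over $i$ proves the second bound.

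For the third, (15) and (17) give $\mathbb E\tilde Q=\Delta+O(\Lambda R/L)$. We now use the theorem of Pemantle and Peres [18]. Consider a determinantal process with Hermitian kernel and mean size $\mu$, and a function $f$ that changes by at most one when a point is added. Then

$$\mathbb P(|f-\mathbb Ef|\ge a)\le5\exp\Big(-\frac{a^2}{16(a+2\mu)}\Big).$$

For $f=\tilde Q/4L^2$ the resulting failure probability is at most $5e^{-R/L^6}$. ∎

### 5.5 Return to the orthogonal model

**Proposition 7.** *In the model (2), for each good $I$, the block $A_I^\circ$ satisfies (18) with probability at least $1-N^{-1/2}$.*

*Proof.* Call a configuration, inside or outside $I$, *admissible* if it is regular and has no angle within $N^{-2}$ of the endpoints of $I$. The correlation bounds of section 3 show that admissibility fails with probability $O(L^4/N)$. The same bounds apply to the reference gas (13).

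Let $\mathbb P^*$ be the mixture of the weights (6) over all numbers $m$ of angles, with factors $\zeta^m$. By (7), $\mathbb P\le CN\,\mathbb P^*$. Under $\mathbb P^*$, given the outside angles, the inside angles have a density proportional to $e^{\mathcal U}$ with respect to (13). We bound $\mathcal U$ when both parts are admissible.

On $I$ we have $\zeta u(\theta)=hNy\,(1+O(L^4\ell))$. The activity in (13), in the same units, is $hNy\,(1+O(1/R))$. Since $k\le\Lambda R$, the one-body terms contribute at most $\Lambda(1+RL^4\ell)$.

The pair terms are $\log g$ for the couplings in the first two lines of (8), and $\log(g/g^\circ)$ for pairs inside $I$. At distances of at least $N^{-2}$ we have $|\log g|\le C\sigma\log N$, and similarly for $g^\circ$. For $|\theta_a-\theta_{a'}|\le\ell/2$ we have $0\le\log(g/g^\circ)\le C(N\ell)^{-2}$. As in (8), each pair thus contributes at most $C\Gamma_a\Gamma_{a'}\log N$, and the total is at most $\Lambda$.

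Hence $|\mathcal U|\le R/L^{50}$, and the normalizing constant of $e^{\mathcal U}$ is at least $\frac12e^{-R/L^{50}}$. Given the angles, $A_I^\circ$ has the same law in both models. So (18) fails with probability at most

$$O(L^4/N)+CN\exp(2R/L^{50}-R/L^{22})\le N^{-1/2}.\qquad∎$$

## 6. Entropy and number variance

All quantities below are bounded by powers of $N$. We may therefore discard irregular configurations.

### 6.1 Proof of Theorem 2

Let $\ell_0$ be the largest dyadic length not exceeding $N^{-\delta}$. The good intervals of that length contained in $J$ cover all of $J$ except a set of length $O(L^{-2})$. That set holds at most $\Lambda N/L^2$ angles, each of which contributes at most $\log N$ to the entropy. We omit it.

The first bound in (18), with $\bar k=N\ell\rho$, now gives the limit of the counting function.

For the entropy, we have

$$-\sum_{j\in I}\sum_iw_{ij}\log w_{ij}=\mathcal H(S,I)-\sum_iw_i(I)\log w_i(I).$$

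Summed over these intervals, the last term contributes between $0$ and $N(\delta\log N+C)$.

Now divide each interval into $L$ equal parts, and repeat until the length falls below $N^{-1+\delta}$. The number $m_*$ of steps satisfies $m_*\log L=(1+O(\delta))\log N$. A final interval contains $k\le N^{2\delta}$ angles, so it has $0\le\mathcal H\le2\delta k\log N$.

At each step, apply Lemma 3 to $I$ and to its parts $I'$, once for $S$ and once for $A_I^\circ$. Up to errors whose mean absolute value is $O(\bar k\log\log N)$,

$$\mathcal H(S,I)-\sum_{I'}\mathcal H(S,I')\simeq\mathcal H(A_I^\circ,I)-\sum_{I'}\mathcal H(A_I^\circ,I')=\mathcal C\simeq(\bar k-\Delta)\log L .$$

The last step is Proposition 7. On its exceptional event we use $\mathcal C\le k\log L\le\Lambda R$.

The sum of $\bar k-\Delta$ over one generation is a Riemann sum, equal to $N\big(\int_J\rho(\theta)d(\theta)\,d\theta+o(1)\big)$. Adding the generations gives the theorem up to an error $O(\delta)+o(1)$ in $L^1$. The constant in $O(\delta)$ does not depend on $\delta$, so we may let $\delta\to0$. ∎

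### 6.2 Proof of (4)

We first show that

$$\mathcal V(S)/N\to\chi\quad\text{in }L^1,\text{ uniformly for }N^{-1+2\delta}\le\eta\le N^{-2\delta}. \tag{19}$$

Choose a dyadic length $\ell$ with $R\eta\asymp L$. At fixed angles, use the seminorm $\big(\frac2{\pi\eta}\int{\rm Var}\,Y_E\,dE\big)^{1/2}$ on random functions $Y_E$. By Lemma 2 and Cauchy's formula, any cut changes $X_E$ by a term of squared seminorm at most $\Lambda/\eta$.

The cut with $I=(0,\pi)$ replaces $S$ by $A\oplus\bar A$ and a block of size at most two. Since $A$ and $\bar A$ have the same spectrum, it replaces $X_E(S)$ by $2X_E(A)$. This is the origin of the factor two in $\chi=2(1-D_1)$.

Next halve $A$ repeatedly down to length $\ell$, and replace each good block $A_I$ by $A_I^\circ$. The errors made in one generation depend on disjoint blocks, so they are independent and their variances add. Summing over generations, the total error has squared seminorm at most

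$$C\Lambda/(\ell\eta)\le\Lambda N/L=o(N).$$

The final blocks are also independent. Those that are not good contain at most $\Lambda N/L^2$ angles in total, and each has $k\eta\le\Lambda L$. By Lemma 1 they contribute $o(N)$.

For a good block, (17), Proposition 7 and $\tilde Q\le4L^2k$ give $\mathcal V(A_I^\circ)=\Delta+O(\Lambda R/\sqrt L)$ in mean. Therefore, by (5),

$$\frac{\mathcal V(S)}N\simeq\frac4N\sum_I\Delta\to\frac{2h}\pi\int_0^\pi\frac{y\,d\theta}{1+y}=\chi .$$

This proves (19).

To pass to sharp windows, let $K(t)=N^{-1}{\rm Var}({\rm Tr}\,e^{itS}\,|\,M)$. By Plancherel's theorem, the left side of (4) equals

$$\frac4\pi\int_0^\infty\frac{\sin^2(u/2)}{u^2}\,K(u/\epsilon)\,du . \tag{20}$$

Take $\delta<\min(\alpha,1-\alpha)/10$. By (19), for every integer $m\ge1$,

$$\int_0^\infty u^2e^{-mu}K(u/\epsilon)\,du\to\chi\int_0^\infty u^2e^{-mu}\,du .$$

Since $K\ge0$, polynomial approximation in $e^{-u}$ extends this convergence to every continuous weight with compact support in $(0,\infty)$.

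Three bounds control the two ends of (20):

- For $t\le N^{2\delta}$ we use $K(t)\le t^2$, which is the Gaussian Poincaré inequality.
- For $N^{2\delta}\le t\le N^{1-2\delta}$, (19) gives $\int_t^{2t}\mathbb EK\le Ct$.
- For larger $t$, Lemma 1 gives $\int_t^{2t}\mathbb EK\le CtN^{2\delta}$.

The regions $u<u_0$ and $u>u_1$ thus contribute at most $C(u_0+1/u_1)+o(1)$ in mean. The weight in (20) has integral one, and (4) follows. ∎

## 7. Conclusions

We have computed the information dimension of the generalized GOE in the eigenbasis of its symmetry breaking matrix, together with its mesoscopic compressibility at fixed $M$. Averaged over the spectrum, they obey $\chi=2(1-D_1)$ for every $h>0$. So (1) cannot hold for every critical Gaussian ensemble with a fixed preferred basis, even one with a simple spectrum and $0<\chi<1$.

The mechanism is an antiunitary symmetry that exchanges distant sites. It is absent from the standard banded matrices and Anderson models tested in [2, 4], and our result does not contradict those tests.

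The eigenangles also explain the C-S occupation number used in [8]. With $x=z_1e^{-\tau k^2}$,

$$\frac2{\sqrt{1+4/x^2}}=\frac2\pi\int_0^\pi\frac{d\theta}{1+4\sin^2\theta/x^2}.$$

The right side counts Fermi gases of pairs, with fugacity $z_1^2/4\sin^2\theta=y(\theta)$, one for each eigenangle of $M$. For large $h$ the eigenangles crowd toward $0$ and $\pi$, where $y$ stays of order one. This is why $D_1$ remains above $1/2$ as $\chi$ approaches $1$.

We have not proved the relation at a single energy, or for windows containing a fixed number of levels. For the variance with $M$ averaged out we have only a lower bound. We also do not claim that the eigenbasis of $M$ minimizes $D_1$ among all fixed bases.
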